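# Error bounds for importance sampling from the observed effective sample size: sharp dependence on the observation noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** González, Elvira and Míguez bound the error of self-normalized importance sampling on average over observations drawn from the model. We determine how far their bounds for bounded observation functions can be improved. We consider $Y=h(X)+V\in\mathbb R^d$, with a noise density that is a decreasing function of a norm, the prior as proposal, and bounded test functions. Fix $d$ and let $\|h\|\le M$. The best constant in a mean square error bound of order $1/N$, uniformly over priors, is of order $M^d$. We then replace the number of samples $N$ by the effective sample size observed in the run. For log-concave noise the constant becomes at most $C^d$, with $C$ absolute, for every prior, state dimension and measurable $h$, bounded or not. Exponential growth in $d$ is necessary already for Gaussian noise. For stretched exponential noise the best constant is of order $\log\log M$. For polynomial tails it is of order $M^{d/2}$, and of order $\log M$ if the inverse of the largest weight is used instead. All these guarantees are averages over the observation.

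## 1. Introduction

An importance sampler returns weights along with its estimate, and users read the weights to decide whether the estimate can be trusted. This paper asks when that practice is justified in Bayesian inference with additive noise.

### 1.1. Motivation and background

The usual summary of normalized weights $w^1,\dots,w^N$ is the effective sample size (ESS) $1/\sum_i(w^i)^2$ of Kong [12]. It is read as the number of exact posterior samples that the run is worth, although its derivation rests on several uncontrolled approximations [5]. A more cautious summary is $1/\max_i w^i$ [3, 11].

For an arbitrary fixed target, neither quantity bounds the error. If half of the target mass lies in a region that the proposal almost never visits, all the weights can be equal while the estimate is wrong [3, Section 2].

González, Elvira and Míguez [9] study importance sampling (IS) when the observation is drawn from the model. This suggests a way around the counterexample. A misleading run may occur for some observations, but the model may be unable to make those observations likely.

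### 1.2. Impact of dimension

The mean square error bounds in [9] have the form $\mathrm{const}\cdot K_2/N$. Here $K_2$, the Bochner constant, is the second moment of the normalized likelihood, averaged over the observation.

For elliptical noise and an observation function bounded by $M$, the estimates of $K_2$ in [9, Section 4.3] grow like $\exp(cM^\beta)$ for exponential-type tails, and like a power of $M$ for polynomial tails. The state dimension $d_x$ enters through $M$, which is proportional to $d_x$ in their example. Heavy tails thus appear to be the favorable case.

### 1.3. Contributions

We find the order of the best constant $\mathcal C(M)$ in
$$\mathbb E\big[\,\mathsf E\cdot(\text{error})^2\,\big]\le \mathcal C(M)\,\|f\|_\infty^2 ,$$
where $\mathsf E$ is $N$ or one of the two observed sample sizes. The inequality must hold for all priors, all $d_x$, all $N$ and all observation functions bounded by $M$. The proposal is the prior, and the noise density is a function of a norm.

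| Noise | $\mathsf E=N$ | $\mathsf E=1/\sum_i(w^i)^2$ | $\mathsf E=1/\max_i w^i$ |
|---|---|---|---|
| Log-concave (Gaussian, Laplace) | $M^d$ | $1$ | $1$ |
| Stretched exponential | $M^d$ | $\log\log M$ | $\log\log M$ |
| Polynomial tails (Student, Cauchy) | $M^d$ | $M^{d/2}$ | $\log M$ |

*Table 1. Order of the best constant as $M\to\infty$, for a fixed noise law on $\mathbb R^d$.*

Every entry is both an upper and a lower bound. The first column is elementary, and shows that bounds in terms of $N$ alone cannot escape polynomial growth. The other two columns are the main results.

For log-concave noise, the observed ESS controls the error with no assumption on the prior or the observation function, even if $K_2=\infty$. No such guarantee exists for the two heavy-tailed families. We also obtain a finite-sample error bar whose leading term has an absolute constant.

### 1.4. Outline of the paper

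Section 2 defines the model and the constants. Section 3 reduces the error analysis to a problem about finite point sets, and Section 4 gives its solution for the three noise families. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendices.

### 1.5. Summary of notation

- $d$ is the observation dimension and $\|\cdot\|$ is any norm on $\mathbb R^d$.
- $\nu(f)=\int f\,d\nu$, and $\|f\|_\infty$ is the supremum norm.
- A set is *$s$-separated* if distinct points are at distance at least $s$. By comparing volumes, a ball of radius $R$ contains at most $(1+2R/s)^d$ points of such a set. We call this the *packing bound*.
- $c,C$ are positive constants that may change between occurrences. Unless called absolute, they may depend on $d$, the norm and the noise law, but on nothing else. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Importance samplers

### 2.1. Model

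The state $X$ has prior law $\pi_0$ on $\mathbb R^{d_x}$, and
$$Y=h(X)+V .$$
The function $h$ is measurable with values in $\mathbb R^d$. The noise $V$ is independent of $X$ and has density $g(v)=g(0)\,k(\|v\|)$, where the profile $k$ belongs to one of the following families.

- **(LC)** $k=e^{-\psi}$, where $\psi:[0,\infty)\to[0,\infty)$ is convex, $\psi(0)=0$ and $\psi(1)=1$.
- **(SE)** $k=e^{-\psi}$, where $\psi(r)=r^\beta$ and $0<\beta<1$.
- **(PT)** $k(r)=(1+r^p)^{-\alpha}$, where $p,\alpha>0$ and $\kappa:=p\alpha>d$.

Scale parameters are absorbed into the norm. These families contain all the noise densities in Tables A and B of [9].

The likelihood is $g_y(x)=g(y-h(x))$. The link function of [9] is $\ell_y=g_y/\pi_0(g_y)$, the posterior is $\pi_y=\ell_y\pi_0$, and $K_2=\mathbb E[\pi_0(\ell_Y^2)]$.

### 2.2. Importance sampler

Draw $x^1,\dots,x^N$ iid from $\pi_0$, independently of $(X,Y)$, and put
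$$w^i=\frac{g_Y(x^i)}{\sum_{j=1}^Ng_Y(x^j)},\qquad \pi_Y^N=\sum_{i=1}^Nw^i\delta_{x^i},\qquad \Delta_N(f)=\pi_Y^N(f)-\pi_Y(f).$$
We compare three sample sizes,
$$\mathsf E_0^N=N,\qquad \mathsf E_2^N=\frac1{\sum_i(w^i)^2},\qquad \mathsf E_\infty^N=\frac1{\max_iw^i}.$$
They satisfy $1\le\mathsf E^N_\infty\le\mathsf E^N_2\le\mathsf E^N_0$.

### 2.3. Error constants

Fix the noise law. For $q\in\{0,2,\infty\}$ and $M\in[1,\infty]$, define
$$\mathcal C_q(M)=\sup\ \mathbb E\big[\mathsf E_q^N\,\Delta_N(f)^2\big].$$
The supremum is over all $d_x$, $\pi_0$ and $N$, all $h$ with $\sup_x\|h(x)\|\le M$, and all measurable $f$ with $\|f\|_\infty\le1$. The expectation is over both the observation and the samples. The value $M=\infty$ places no restriction on $h$.

Since $\mathsf E_2^N$ and $\mathsf E_\infty^N$ are inside the expectation, the corresponding constants measure how often a run can report a large sample size while making a large error.

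## 3. Random observations

### 3.1. The weight of the true state

Add the true state to the first $n$ samples. Its normalized weight is then
$$w_n^0=\frac{g_Y(X)}{g_Y(X)+\sum_{i=1}^ng_Y(x^i)} .$$
This weight controls the error, even for a fixed observation.

**Proposition 3.1.** Let $q\in\{2,\infty\}$, $N\ge2$, $n=\lfloor N/2\rfloor$ and $\|f\|_\infty\le1$. For every $y$,
$$\mathbb E\big[\mathsf E_q^N\Delta_N(f)^2\mid Y=y\big]\le4+24\,\mathbb E\big[\mathsf E_q^n\,w_n^0\mid Y=y\big].$$

*Proof.* See Appendix A. ∎

The right side can be arbitrarily large for a given $y$. Averaging over $Y$ makes the true state exchangeable with the samples, which turns the problem into a geometric one.

### 3.2. Leave-one-out integrals

Take $n\ge1$ and points $\mathbf z=(z_0,\dots,z_n)$ in $\mathbb R^d$, with repetitions allowed. For $y\in\mathbb R^d$, let $g_j=g(y-z_j)$. Let $i(y)$ be the index of the point nearest to $y$, taking the smallest index in case of ties. Put
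$$g_*=g_{i(y)},\quad g_{**}=\max_{j\ne i(y)}g_j,\quad S=\sum_jg_j,\quad S'=S-g_*,\quad Q'=\sum_{j\ne i(y)}g_j^2,$$
and
$$J_2(\mathbf z)=\frac1{n+1}\int\frac{g_*^2\,S'^2}{S\,Q'}\,dy,\qquad J_\infty(\mathbf z)=\frac1{n+1}\int\frac{g_*\,S'}{g_{**}}\,dy .$$
The ratios $S'^2/Q'$ and $S'/g_{**}$ are the sample sizes reported when the best-fitting point is missing. Let $\Lambda_q(M)$ be the supremum of $J_q(\mathbf z)$ over all $n$ and all $\mathbf z$ with $\max_j\|z_j\|\le M$.

### 3.3. Approximation errors

**Theorem 3.2.** For $q\in\{2,\infty\}$ and $M\in[1,\infty]$,
$$\mathcal C_q(M)\le52+24\,\Lambda_q(M).$$

In the next bound, the geometric constant multiplies only the largest weight.

**Theorem 3.3.** Let $\sup\|h\|\le M\le\infty$, $\|f\|_\infty\le1$, $0<\delta<1$ and $\lambda=\log(6/\delta)$. With probability at least $1-\delta$ over the observation and the samples,
$$|\Delta_N(f)|\le\sqrt{\frac{8\lambda}{\mathsf E_2^N}}+\frac{6\lambda+2+4\Lambda_\infty(M)/\delta}{\mathsf E_\infty^N}.$$

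**Corollary 3.4.** Let $q\in\{2,\infty\}$, $\sup\|h\|\le M\le\infty$ and $\|f\|_\infty\le1$.

1. $\mathbb E|\Delta_N(f)|\le\big(\mathcal C_q(M)\,\mathbb E[1/\mathsf E_q^N]\big)^{1/2}$.
2. Fix $m>0$. Keep sampling, and let $\widehat N$ be the first $N=2^s$, $s\ge1$, with $\mathsf E_q^N\ge ms^2$. Then $\widehat N<\infty$ almost surely, and $\mathbb E[\Delta_{\widehat N}(f)^2]\le2\,\mathcal C_q(M)/m$.

These three results are proved in Appendix B.

## 4. Special cases

### 4.1. Log-concave noise

Let $\tau$ be the largest number of unit vectors whose mutual distances all exceed $1$. This is a strict version of the kissing number of the norm.

**Theorem 4.1.** There is an absolute constant $C$ such that, for every $d$, every norm and every profile in (LC), we have $\Lambda_2(\infty),\Lambda_\infty(\infty)\le C^d$ and
$$\frac4e\,\tau\le\mathcal C_\infty(\infty)\le\mathcal C_2(\infty)\le C^d .$$
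For a Euclidean or Mahalanobis norm, $\tau\ge(2/\sqrt3)^d$.

*Proof.* See Appendices C.2 and D.3. ∎

**Remark 1.** The theorem applies when $K_2=\infty$. An example is a scalar Laplace prior with $h(x)=x$ and Gaussian noise. There $K_2=\int\pi_0(g_y^2)/\pi_0(g_y)\,dy$, and the integrand tends to a positive constant as $|y|\to\infty$. The stopping rule of Corollary 3.4 still reaches any prescribed mean square error, without knowledge of the prior.

The mechanism behind the theorem is as follows. A misleading run needs a dense cluster of samples and an isolated true state far from it. Many isolated states can share one cluster, but some of them then lie in nearly the same direction from it. With log-concave noise, the nearer state outweighs the cluster as seen from the farther one, and the ESS collapses. With heavier tails, the nearer state and the cluster receive similar likelihoods.

### 4.2. Bounded observation function

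**Theorem 4.2.** Fix $d$, the norm, and a profile in (LC), (SE) or (PT). For all sufficiently large $M$, we have $\mathcal C_0(M)\asymp M^d$ and
$$\begin{array}{lll}
\text{(LC)}&\mathcal C_2(M)\asymp1,&\mathcal C_\infty(M)\asymp1,\\
\text{(SE)}&\mathcal C_2(M)\asymp\log\log M,&\mathcal C_\infty(M)\asymp\log\log M,\\
\text{(PT)}&\mathcal C_2(M)\asymp M^{d/2},&\mathcal C_\infty(M)\asymp\log M.
\end{array}$$
The same upper bounds hold for $\Lambda_2(M)$ and $\Lambda_\infty(M)$. The lower bounds are attained, up to constants, by finitely supported priors that depend on $M$.

*Proof.* See Appendices C and D. ∎

In particular, among the profiles $e^{-r^\beta}$ with $\beta>0$, the constants $\mathcal C_2(\infty)$ and $\mathcal C_\infty(\infty)$ are finite exactly when $\beta\ge1$.

#### 4.2.1. Example: saturating sensors

The example in [9, Section 4.3] has $h_i(x)=\sum_{j\le d_x}a_{ij}\tanh x_j$ with bounded coefficients, so $M=O(d_x)$. Take $a_{ij}=1$ when $j\equiv i \pmod d$, and $a_{ij}=0$ otherwise. For large $d_x$, the range of $h$ contains a ball of radius $cd_x$ about the origin. The finite models of Appendix D can therefore be realized by a choice of prior.

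For this particular $h$, the worst case over priors is thus given by Table 1 with $M=d_x$. With Student noise, for instance, the three constants have orders $d_x^{\,d}$, $d_x^{\,d/2}$ and $\log d_x$.

## 5. Comparison with some existing results

### 5.1. Bounds in terms of the number of samples

Agapiou et al. [1, Theorem 2.1] prove that, for $\|f\|_\infty\le1$,
$$\mathbb E[\Delta_N(f)^2\mid Y=y]\le4\,\pi_0(\ell_y^2)/N. \tag{5.1}$$
The analysis in [9] averages a bound of this type over $Y$. Chatterjee and Diaconis [3] relate the required sample size to the Kullback–Leibler divergence. All these bounds involve integrals that a user does not know.

Our results do not reduce the number of samples needed. They say when the weights will reveal that the number is too small.

### 5.2. Bounds in terms of the weights

Chatterjee and Diaconis propose the expected largest weight as a diagnostic. They show that its smallness is not sufficient in general, and they justify it for certain Gibbs measures. For noise in (LC), Theorem 4.1 and Corollary 3.4 make its average over $Y$ sufficient for a small average error, for every prior and every $h$.

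Whiteley, Lee and Heine [15] and Huggins and Roy [11] analyze particle algorithms that keep an ESS above a threshold, with constants that depend on the model. Ben Gal [2] shows that certifying the relative variance can need far more samples than estimating the mean. We know of no earlier error bound in terms of the observed ESS that is uniform over priors, and of no earlier version of the last two columns of Table 1.

If the supremum of the likelihood is known, one can use $\sum_ig_y(x^i)/\sup g_y$ as a sample size, in the spirit of the stopping rule in [4]. That quantity is at most $\mathsf E_\infty^N$ and is not a function of the normalized weights.

### 5.3. Origin of the methods

Exchanging a query point with the samples, and then covering directions by cones, is Stone's argument for nearest neighbor rules [14]. Using the simulated state as an exact posterior sample goes back at least to [8, 10]. The Laplace representation of self-normalized sums is classical; see [7]. Our lower bounds elaborate the counterexample in [3].

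The additional work here is the comparison in Proposition 3.1, the weighted shielding estimate in Appendix C.2, and the matching constructions.

## 6. Conclusions

For the three noise families considered, bounds in terms of $N$ have worst-case constant of order $M^d$. In terms of the observed ESS, the dependence on $M$ and on the state dimension disappears for log-concave noise, and persists at the rates in Table 1 for heavier tails.

The results require the prior as proposal, additive noise with a density depending on a norm, and data drawn from the model. They give no guarantee for an individual observation. The constant $C$ in Theorem 4.1 is large, and the optimal exponential rate in $d$ remains open.

## Appendix A. Proof of Proposition 3.1

Condition on $Y=y$. Write $G_i=\ell_y(x^i)$, $G_0=\ell_y(X)$ and $S_n=\sum_{i=1}^nG_i$. Let $G$ be a copy of $G_1$. Then $\mathbb EG=1$, and $G_0$ is independent of the samples with $\mathbb E\varphi(G_0)=\mathbb E[G\varphi(G)]$ for nonnegative $\varphi$.

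We have $\mathsf E_q^n=S_n^2/T_n$, where $T_n=\sum_{i=1}^nG_i^2$ if $q=2$, and $T_n=S_n\max_{1\le i\le n}G_i$ if $q=\infty$. In both cases
$$\frac1{T_n}=\int\prod_{i=1}^n\chi_t(G_i)\,\sigma(dt), \tag{A.1}$$
where each $\chi_t$ is non-increasing with values in $[0,1]$, and $\sigma$ does not depend on $n$. Explicitly:

- For $q=2$, take $\chi_t(u)=e^{-tu^2}$ and Lebesgue measure on $(0,\infty)$.
- For $q=\infty$, take $\chi_t(u)=e^{-t_1u}\mathbf 1\{u\le t_2\}$ and $\sigma(dt)=t_2^{-2}dt_1dt_2$ on $(0,\infty)^2$.

Put $\xi_i=G_i(f(x^i)-\pi_y(f))$, so that $\mathsf E_q^N\Delta_N(f)^2=(\sum_i\xi_i)^2/T_N$. Since $|\xi_i|\le2G_i$ and $T_N\ge\sum_iG_i^2$, the diagonal terms sum to at most $4$, and the other terms are bounded. By (A.1) and Fubini's theorem,
$$\mathbb E[\mathsf E_q^N\Delta_N(f)^2]\le4+N(N-1)\int b_t^2\,\phi_t^{N-2}\,\sigma(dt),$$
where $\phi_t=\mathbb E\chi_t(G)$ and $b_t=\mathbb E[\xi_1\chi_t(G_1)]$. Also put $a_t=\mathbb E[G\chi_t(G)]$. We omit those $t$ with $\phi_t=0$, since then $a_t=b_t=0$.

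The number $b_t$ is the covariance of $f(X)$ and $\chi_t(G_0)$, and $\chi_t(G_0)\in[0,1]$ has mean $a_t$. Hence
$$|b_t|\le\mathbb E|\chi_t(G_0)-a_t|\le2a_t(1-a_t).$$
Let $\omega=\mathbb E[G^2/(G+n)]=\mathbb E[G_0/(G_0+n)]$. By the Cauchy–Schwarz inequality,
$$(1-a_t)^2=\big(\mathbb E[G(1-\chi_t(G))]\big)^2\le\omega\,\mathbb E\big[(G+n)(1-\chi_t(G))^2\big]\le\omega\big(1+n(1-\phi_t)\big).$$
Now $\phi^n(1+n(1-\phi))\le1$ for $\phi\in[0,1]$. Also $N-n\ge n$ and $N(N-1)\le6n^2$. Therefore
$$\mathbb E[\mathsf E_q^N\Delta_N(f)^2]\le4+24\,n^2\omega\int a_t^2\,\phi_t^{n-2}\,\sigma(dt). \tag{A.2}$$

On the other hand, (A.1) gives
$$\mathbb E[\mathsf E_q^nw_n^0]=\int\mathbb E\Big[\frac{G_0S_n^2}{G_0+S_n}\prod_{i=1}^n\chi_t(G_i)\Big]\sigma(dt).$$
Tilt the law of each $G_i$, $i\ge1$, by $\chi_t(G_i)/\phi_t$. The mean of $S_n$ becomes $s_t=na_t/\phi_t$. Since $\chi_t$ is non-increasing, $a_t\le\mathbb EG\cdot\phi_t=\phi_t$, so $s_t\le n$. The function $s\mapsto s^2/(G_0+s)$ is convex. By Jensen's inequality, the integrand is at least
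$$\phi_t^n\,s_t^2\,\mathbb E\frac{G_0}{G_0+s_t}\ge n^2\omega\,a_t^2\,\phi_t^{n-2}.$$
Comparison with (A.2) completes the proof. ∎

## Appendix B. Proofs for Section 3.3

### B.1. Proof of Theorem 3.2

For $N=1$ we have $\mathsf E_q^N\Delta_N(f)^2\le4$. Let $N\ge2$ and $n=\lfloor N/2\rfloor$. Put $z_0=h(X)$ and $z_j=h(x^j)$ for $1\le j\le n$. These points are iid, and given them $Y$ has density $g_0$.

Let $\mathsf E_q^{(-j)}(y)$ be the sample size computed from $(g_l)_{l\ne j}$. By exchangeability,
$$\mathbb E[\mathsf E_q^nw_n^0]=\frac1{n+1}\,\mathbb E\int\sum_{j=0}^n\frac{g_j^2}S\,\mathsf E_q^{(-j)}\,dy .$$
If $j\ne i(y)$, then $g_j^2\le\frac12\sum_lg_l^2$, so $\mathsf E_q^{(-j)}\le2S^2/\sum_lg_l^2$. These terms sum to at most $2S$, and $\int S\,dy=n+1$.

The term $j=i(y)$ equals the integrand of $J_2$ when $q=2$. It is at most the integrand of $J_\infty$ when $q=\infty$. Thus $\mathbb E[\mathsf E_q^nw_n^0]\le2+\Lambda_q(M)$, and Proposition 3.1 gives the result. ∎

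### B.2. Proof of Theorem 3.3

We use the empirical Bernstein inequality of Audibert, Munos and Szepesvári [6, Theorem 1]. If $\xi_1,\dots,\xi_t$ are iid, centered, and take values in an interval of length $b$, then with probability at least $1-3e^{-\lambda}$,
$$\Big|\sum_i\xi_i\Big|\le\Big(2\lambda\sum_i\xi_i^2\Big)^{1/2}+3b\lambda .$$
The original statement has the empirical variance in place of the larger empirical second moment.

The case $N=1$ is trivial. Otherwise, give $X$ and each sample an independent uniform label. Rank them by likelihood, and break ties by label. Condition on $Y$ and on the index $I$, value and label of the top-ranked sample. Let $\mathcal A$ be the set of labeled states that rank below it. The other samples are then iid from the labeled prior conditioned on $\mathcal A$.

Let $\zeta$ be the labeled posterior probability of $\mathcal A^c$, and let $\bar f$ be the posterior mean of $f$ conditioned on $\mathcal A$. Then $|\bar f-\pi_Y(f)|\le2\zeta$.

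For $i\ne I$, the variables $\xi_i=g_Y(x^i)(f(x^i)-\bar f)$ are centered and lie in an interval of length $2g_Y(x^I)$. Apply the inequality above, add the term $i=I$, and divide by the sum of the likelihoods. With probability at least $1-\delta/2$,
$$|\pi_Y^N(f)-\bar f|\le\sqrt{8\lambda/\mathsf E_2^N}+(6\lambda+2)/\mathsf E_\infty^N .$$

Given $Y$ and the labeled samples, $\zeta$ is the probability that $X$ outranks every sample. Exchangeability, as in B.1, gives
$$\mathbb E[\zeta\,\mathsf E_\infty^N]=\mathbb E\,J_\infty\big(h(X),h(x^1),\dots,h(x^N)\big)\le\Lambda_\infty(M).$$
Here we use that $g_*S'/g_{**}$ does not depend on how ties are broken. By Markov's inequality, $2\zeta\le4\Lambda_\infty(M)/(\delta\,\mathsf E_\infty^N)$ with probability at least $1-\delta/2$. ∎

### B.3. Proof of Corollary 3.4

Part 1 is the Cauchy–Schwarz inequality. For part 2, the likelihood is positive and bounded, so $\liminf_N\mathsf E_q^N/N>0$ almost surely by the law of large numbers. Hence $\widehat N<\infty$. Finally,
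$$\Delta_{\widehat N}(f)^2\le\sum_{s\ge1}\frac{\mathsf E_q^{2^s}\,\Delta_{2^s}(f)^2}{ms^2},$$
and $\sum_s s^{-2}\le2$. ∎

## Appendix C. Upper bounds

### C.1. Preliminaries

Fix $\mathbf z$ with $\max_j\|z_j\|\le M$, and write
$$D_{ij}=\|z_i-z_j\|,\qquad\rho_i=\min_{l\ne i}D_{il},\qquad r_j=\|y-z_j\|.$$
Let $r_*\le r_{**}$ be the two smallest of the $r_j$. Then $r_{**}\le r_*+\rho_{i(y)}$.

For $j\ne i(y)$ and $\theta\in\{1,2\}$, put
$$F_j^{(\theta)}=\min\big\{g_*,\ g_j\,(g_*/g_{**})^\theta\big\}.$$
The integrand of $J_\infty$ is $\sum_{j\ne i(y)}F_j^{(1)}$, and $F_j^{(1)}\le F_j^{(2)}$.

**Lemma C.1.** For every $y$ and every set $\mathcal O$ of indices not containing $i(y)$,
$$\frac{g_*^2}{SQ'}\Big(\sum_{j\in\mathcal O}g_j\Big)^2\le2\sum_{j\in\mathcal O}F_j^{(2)} .$$

*Proof.* Let $P_j$ be the sum of those $g_l$, $l\in\mathcal O$, with $g_l\ge g_j$. Then $(\sum_{\mathcal O}g_j)^2\le2\sum_{\mathcal O}g_jP_j$.

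Since $g_jP_j\le Q'$ and $g_*\le S$, the quantity $g_*^2g_jP_j/(SQ')$ is at most $g_*$. Since $P_j\le S$ and $Q'\ge g_{**}^2$, it is also at most $g_jg_*^2/g_{**}^2$. ∎

### C.2. Profiles (LC) and (SE)

We prove, for $q\in\{2,\infty\}$, that $\Lambda_q(\infty)\le C^d$ with $C$ absolute in case (LC), and that $\Lambda_q(M)\le C\log\log M$ for large $M$ in case (SE). Theorem 3.2 then gives the bounds on $\mathcal C_q$.

Choose $\epsilon\le1/16$ such that
$$2\psi(4\epsilon r)+\psi(\epsilon r)\le\psi(r)\quad\text{for all }r\ge0. \tag{C.1}$$
In case (LC) we take $\epsilon=1/16$, which works because $\psi(r)/r$ is non-decreasing. In case (SE), $\epsilon$ depends on $\beta$.

If $\rho_i\ge1$, define
$$\mathcal N_i=\{j\ne i:D_{ij}\le\rho_i/\epsilon\},\qquad B_i=\{y:\|y-z_i\|\le\epsilon\rho_i\}.$$
If $\rho_i<1$, let both sets be empty. Note that $i(y)=i$ on $B_i$. Call an index $j\ne i(y)$ *exceptional at $y$* if $y\in B_{i(y)}$ and $j\in\mathcal N_{i(y)}$. Otherwise call it *ordinary*.

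**Step 1: ordinary indices.** We claim that an ordinary index satisfies
$$F_j^{(2)}\le e\,g(0)\,k(\epsilon^2r_j/2). \tag{C.2}$$
If $r_*\ge\epsilon^2r_j/2$, this follows from $F_j^{(2)}\le g_*$. If $r_j\le2/\epsilon^2$, it follows from $F_j^{(2)}\le g(0)$ and $k(1)=1/e$.

In the remaining case, let $i=i(y)$. Then $r_j/2\le D_{ij}\le2r_j$, so $r_*\le\epsilon^2D_{ij}$ and $D_{ij}\ge\epsilon^{-2}$. If $\rho_i\ge\epsilon D_{ij}$, the index $j$ would be exceptional. Hence $\rho_i<2\epsilon r_j$ and $r_{**}\le4\epsilon r_j$. By (C.1),
$$F_j^{(2)}\le g(0)\,e^{2\psi(4\epsilon r_j)-\psi(r_j)}\le g(0)\,k(\epsilon r_j),$$
which proves the claim. The right side of (C.2) has integral $e(2/\epsilon^2)^d$ over $y$.

**Step 2: chains.** Fix $j$ and let $\mathcal I_j=\{i:j\in\mathcal N_i\}$. For $i\in\mathcal I_j$ we have $1\le\rho_i\le D_{ij}\le\min\{\rho_i/\epsilon,2M\}$.

For an integer $s\ge0$, consider the $i\in\mathcal I_j$ in the shell $\epsilon^{-s}\le D_{ij}<\epsilon^{-s-1}$. Their points are $\epsilon^{1-s}$-separated, so there are at most $(1+2/\epsilon^2)^d$ of them. Number them within each shell. Also partition the unit sphere into at most $17^d$ sets of diameter at most $1/4$, using a maximal $1/8$-separated set.

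Group the members of $\mathcal I_j$ according to their number within the shell, the parity of $s$, and the set containing the direction $(z_i-z_j)/D_{ij}$. This gives at most
$$\Gamma=2\cdot17^d(1+2/\epsilon^2)^d$$
groups, which we call *chains*. Order each chain by distance from $z_j$. Consecutive distances have ratio at least $1/\epsilon$, and all directions in a chain are within $1/4$ of each other.

**Step 3: shielding.** Suppose that $i\in\mathcal I_j$ has a predecessor $l=l(i,j)$ in its chain. Put $D=D_{ij}$ and $D'=D_{lj}\le\epsilon D$, and let $y\in B_i$.

Since $\|y-z_i\|\le\epsilon D$, we have $D'\le r_j\le2D$. The direction $u=(y-z_j)/r_j$ is within $2\epsilon$ of that of $z_i-z_j$, and hence within $1/2$ of that of $z_l-z_j$. Passing through the point $z_j+D'u$ gives
$$r_l\le(r_j-D')+D'/2=r_j-D'/2 .$$
In case (LC), $\psi$ is superadditive. In case (SE), $\psi'\ge\beta(2D)^{\beta-1}$ on $(0,2D]$. It follows that
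$$g_l\ge e^{H_{ij}}g_j\ \text{ on }B_i,\qquad H_{ij}=\begin{cases}\psi(D'/2)&\text{(LC)},\\[2pt] \frac\beta4\,D'D^{\beta-1}&\text{(SE)}.\end{cases} \tag{C.3}$$
As $g_l\le g_{**}$ on $B_i$, we obtain
$$\int_{B_i}F_j^{(1)}\,dy\le e^{-H_{ij}}. \tag{C.4}$$
If $i$ has no predecessor, this integral is at most $1$.

**Step 4: the exceptional part of $J_2$.** Choose a maximal $1$-separated subset of the points as centers. Assign each index to a center at distance less than $1$. This partitions the indices into cells. Let $m_j$ be the size of the cell containing $j$.

For $\rho_l\ge1$, put $\nu_l=\sum_{j\in\mathcal N_l}1/m_j$. This is at most the number of cells meeting $\mathcal N_l$. The packing bound gives
$$\nu_l\le(3\rho_l/\epsilon)^d\le(3D_{lj}/\epsilon)^d\qquad(j\in\mathcal N_l).$$

For $j\in\mathcal N_i$, define $A_{ij}=1+e^{2H_{ij}}/(m_j\nu_l)$ if $l=l(i,j)$ exists, and $A_{ij}=1$ otherwise. If $l(i,j)=l$, then $l\ne i$ and $j\in\mathcal N_l$. Therefore, for $y\in B_i$, (C.3) gives
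$$\sum_{j\in\mathcal N_i}A_{ij}\,g_j^2\le Q'+\sum_{l\ne i}g_l^2\sum_{j\in\mathcal N_l}\frac1{m_j\nu_l}\le2Q'.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_{j\in\mathcal N_i}g_j\Big)^2\le2Q'\sum_{j\in\mathcal N_i}\frac1{A_{ij}} .$$

For $y\in B_i$ and $j\in\mathcal N_i$, every point in the cell of $j$ is within $(1+\epsilon)D_{ij}+2\le4D_{ij}$ of $y$. Hence $g_*/S\le\min\{1,e^{\psi(4D_{ij})}/m_j\}$. Since $\int_{B_i}g_*\,dy\le1$, we conclude that
$$\int_{B_i}\frac{g_*^2}{SQ'}\Big(\sum_{j\in\mathcal N_i}g_j\Big)^2dy\le2\sum_{j\in\mathcal N_i}\min\Big\{1,\ \frac{e^{\psi(4D_{ij})}}{m_j},\ m_j\Big(\frac{3D_{lj}}\epsilon\Big)^de^{-H_{ij}}\Big\}. \tag{C.5}$$
Here $l=l(i,j)$, and the last entry is omitted if there is no predecessor.

**Step 5: summing along a chain.** Let a chain have distances $1\le D_1<D_2<\dots\le2M$. Let $H_t$ be given by (C.3) with $D=D_t$ and $D'=D_{t-1}$. For $m\ge1$, put
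$$\Sigma=1+\sum_{t\ge2}\min\Big\{1,\ \frac{e^{\psi(4D_t)}}m,\ m\Big(\frac{3D_{t-1}}\epsilon\Big)^de^{-H_t}\Big\}.$$
With $m=m_j$, this bounds the sum along the chain of the minima in (C.5). With $m=1$, it bounds the sum of the integrals in (C.4).

Let $\mu=1+\log m$, and let $R\ge1$ satisfy $\psi(R)=\mu$. Then $R\le\mu$ in case (LC), and $R=\mu^{1/\beta}$ in case (SE). We divide the terms into three groups.

*Terms with $D_t\le\epsilon R$.* By (C.1), $\psi(4D_t)\le\mu/2$, so each term is at most $e^{1-\mu/2}$. There are at most $1+\log R$ of them. Their sum is at most $2$ in case (LC), and at most $2/\beta$ in case (SE).

*Terms with $D_t>\epsilon R$ and $D_{t-1}<4R$.* There are at most three, since consecutive distances have ratio at least $1/\epsilon$.

*Terms with $D_{t-1}\ge4R$.* In case (LC), convexity gives
$$H_t\ge\frac{\mu D_{t-1}}{2R}\ge\mu+\frac{D_{t-1}}4 .$$
Using $\min\{1,x\}\le x^{1/d}$, each term is at most $48D_{t-1}e^{-D_{t-1}/(4d)}$. The distances grow at least geometrically with ratio $16$, so these terms sum to at most an absolute constant times $d$.

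In case (SE), write $u_t=D_t/R$. Then $4\le u_{t-1}<u_t\le2M$ and $H_t=\frac\beta4\mu\,u_{t-1}u_t^{\beta-1}$. If $u_{t-1}<u_t^{1-\beta/2}$, the step multiplies $\log u$ by more than $(1-\beta/2)^{-1}$. There are at most $C\log\log M$ such steps. For every other step, the term is at most
$$e^\mu\big(3\mu^{1/\beta}u_t/\epsilon\big)^d\exp\big(-\tfrac\beta4\,\mu\,u_t^{\beta/2}\big).$$
This is at most $1/u_t$ once $u_t$ exceeds a constant depending only on $\beta$ and $d$, uniformly in $\mu\ge1$. By geometric growth, these steps contribute at most $C$.

Thus, uniformly over chains and $m$, we have $\Sigma\le\overline\Sigma$. Here $\overline\Sigma$ is an absolute constant times $d$ in case (LC), and $\overline\Sigma=C\log\log M$ in case (SE).

**Conclusion.** Split $S'$ into its ordinary and exceptional parts, and use $(a+b)^2\le2a^2+2b^2$ for $J_2$. Bound the ordinary part by Lemma C.1 and (C.2). Bound the exceptional part by (C.4) or (C.5), summing over $i\in\mathcal I_j$ for each of the $n+1$ indices $j$. We obtain
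$$\max\{J_2(\mathbf z),J_\infty(\mathbf z)\}\le4e\,(2/\epsilon^2)^d+4\,\Gamma\,\overline\Sigma ,$$
which gives both claimed bounds. ∎

### C.3. Profiles (PT)

Here $k(r)\asymp(1+r)^{-\kappa}$. By Section C.1, it suffices to bound $\int_{\{i(y)\ne j\}}F_j^{(\theta)}dy$ for each $j$, with $\theta=2$ for $J_2$ and $\theta=1$ for $J_\infty$.

Let $i=i(y)$. If $\rho_i\le2$ or $r_*\ge\rho_i/2$, then $1+r_{**}\le3(1+r_*)$. In that case $F_j^{(\theta)}\le Cg_j$, which contributes at most $C$.

Otherwise $\rho_i>2$, and $y$ lies in the open ball $U_i$ with center $z_i$ and radius $\rho_i/2$. These balls are disjoint. On $U_i$ we have $r_{**}\le2\rho_i$ and $r_j\ge D_{ij}/2$. Since $\kappa\ge d/\theta$,
$$F_j^{(\theta)}\le Cg_*\min\big\{1,(\rho_i^\theta/D_{ij})^\kappa\big\}\le Cg_*\,\rho_i^d\,D_{ij}^{-d/\theta}.$$
Every $u\in U_i$ satisfies $1\le\|u-z_j\|\le\frac32D_{ij}\le3M$. Hence the total contribution is at most
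$$C\sum_i\rho_i^dD_{ij}^{-d/\theta}\le C\sum_i\int_{U_i}\|u-z_j\|^{-d/\theta}du\le C\int_{1\le\|u\|\le3M}\|u\|^{-d/\theta}du ,$$
where the sums run over $i\ne j$ with $\rho_i>2$. This is $O(M^{d/2})$ for $\theta=2$ and $O(\log M)$ for $\theta=1$. ∎

### C.4. The constant $\mathcal C_0$

By (5.1), $\mathbb E[N\Delta_N(f)^2]\le4K_2$. We bound $K_2$ by the integral of the likelihood envelope, known as the Shtarkov integral [13]:
$$K_2=\int\frac{\pi_0(g_y^2)}{\pi_0(g_y)}\,dy\le\int\sup_{\|z\|\le M}g(y-z)\,dy\le g(0)\,\mathrm{vol}\{\|y\|\le2M\}+\int g(y/2)\,dy\le CM^d. \qquad∎$$

## Appendix D. Lower bounds

### D.1. A hub with satellites

Given points $a_1,\dots,a_L\in\mathbb R^d$ and $N\ge2L$, consider the model on $\{0,1,\dots,L\}$ with
$$h(0)=0,\qquad\pi_0(0)=1-L/N,\qquad h(l)=a_l,\qquad\pi_0(l)=1/N\quad(l\ge1).$$
We call state $0$ the hub and the other states satellites. The sampler uses $N$ samples.

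**Lemma D.1.** Suppose that the $a_l$ are $1$-separated, that $2\le\|a_l\|\le M$, and that $Nk(\|a_l\|-1)\le1$ for all $l$. For $\|y-a_l\|\le1$ and $l'\ne l$, put $\gamma_{l'}=k(\|y-a_{l'}\|)/k(\|y\|)$. Let $B\ge1$.

1. $\mathcal C_0(M)\ge cL$.
2. If $\sum_{l'\ne l}\gamma_{l'}^2\le BN$ for all such $l$ and $y$, then $\mathcal C_2(M)\ge cL/B$.
3. If $\max_{l'\ne l}\gamma_{l'}\le B$ for all such $l$ and $y$, then $\mathcal C_\infty(M)\ge cL/B$.

*Proof.* Let $\Omega_l$ be the event that $X=l$, $\|V\|\le1$, and no sample equals $l$. These events are disjoint, and $\mathbb P(\Omega_l)\ge c/N$ because $(1-1/N)^N\ge1/4$.

Since $k$ is non-increasing and $g$ is integrable, separation gives $\sum_{l'}k(\|y-a_{l'}\|)\le C$ for all $y$. Thus, on $\Omega_l$, we have $\pi_Y^N(\{l\})=0$ and
$$\pi_Y(\{l\})\ge\frac{k(1)}{C+Nk(\|Y\|)}\ge c .$$
Choose the values of $f$ as independent random signs. The average of $\Delta_N(f)^2$ over the signs is $\sum_{l=0}^L(\pi_Y^N(\{l\})-\pi_Y(\{l\}))^2$. Hence some fixed $f$ satisfies
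$$\mathbb E[\mathsf E_q^N\Delta_N(f)^2]\ge c\sum_{l=1}^L\mathbb E[\mathsf E_q^N\mathbf 1_{\Omega_l}]. \tag{D.1}$$
This proves part 1.

Given $\Omega_l$ and $Y$, the samples are iid. Each equals the hub with probability at least $1/2$, and any given satellite with probability at most $2/N$. The number $N_0$ of hub samples is therefore at least $N/4$ with probability at least $1/3$. In part 3 we have $\mathsf E_\infty^N\ge N_0/B$, and (D.1) gives the claim.

In part 2, measure likelihoods in units of the hub's likelihood. Their sum is at least $N_0$, and the sum of their squares has conditional mean at most $3BN$. By Markov's inequality, the latter sum exceeds $18BN$ with probability at most $1/6$. Thus $\mathsf E_2^N\ge N/(288B)$ with probability at least $1/6$, and (D.1) applies again. ∎

### D.2. Lower bounds in Theorem 4.2

Let $M$ be large, and fix a unit vector $u$.

**All profiles, $q=0$.** Take a maximal $1$-separated subset of the annulus $M/2\le\|a\|\le M$, so that $L\asymp M^d$. Let $N=2L$. Integrability and monotonicity imply $r^dk(r)\to0$. Hence $Nk(M/2-1)\le1$, and part 1 of Lemma D.1 gives $\mathcal C_0(M)\ge cM^d$.

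**(PT), $q=2$.** Take a maximal $\sqrt M$-separated subset of the same annulus, so that $L\asymp M^{d/2}$. Let $N=\lfloor1/k(M/2-1)\rfloor$, which has order $M^\kappa$ and exceeds $2L$. For $\|y-a_l\|\le1$, the packing bound on dyadic shells gives
$$\sum_{l'\ne l}k(\|y-a_{l'}\|)^2\le C\sum_{t\ge0}2^{td}\big(2^t\sqrt M\big)^{-2\kappa}\le CM^{-\kappa}.$$
Also $k(\|y\|)^2\ge cM^{-2\kappa}$. Hence $\sum\gamma_{l'}^2\le CM^\kappa\le CN$, and part 2 gives $\mathcal C_2(M)\ge cM^{d/2}$.

**(PT), $q=\infty$.** Take $a_l=4^l\sqrt M\,u$ for $1\le l\le L=\lfloor\log_4\sqrt M\rfloor$, and $N=2L$. Then $Nk(\|a_1\|-1)\le1$. If $\|y-a_l\|\le1$ and $l'\ne l$, then $\|y-a_{l'}\|\ge\|y\|/2$, so $\gamma_{l'}\le C$. Part 3 gives $\mathcal C_\infty(M)\ge c\log M$.

**(SE).** Take $a_l=R_lu$, where
$$R_1=\log M,\qquad R_{l+1}=R_l^{1/(1-\beta)},$$
and let $L$ be the last index with $R_L\le M$. Then $L\asymp\log\log M$ and $R_{l+1}\ge4R_l$. With $N=2L$ we have $Nk(R_1-1)\le1$.

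Let $\|y-a_l\|\le1$. For $l'>l$ we have $\gamma_{l'}\le1$. For $l'<l$ we have
$$\|y-a_{l'}\|\ge R_l/2,\qquad\|y\|-\|y-a_{l'}\|\le R_{l-1}=R_l^{1-\beta}.$$
The mean value theorem gives $\log\gamma_{l'}\le\beta(R_l/2)^{\beta-1}R_l^{1-\beta}\le2$. By part 3, $\mathcal C_2(M)\ge\mathcal C_\infty(M)\ge c\log\log M$.

**(LC), $q\in\{2,\infty\}$.** Take $N=1$, two equally likely states, and $f=\pm1$ on them. Since $x^1$ is independent of $Y$, we get $\mathbb E[\Delta_1(f)^2]\ge\operatorname{Var}f(x^1)=1$. ∎

### D.3. Lower bound in Theorem 4.1

Let $u_1,\dots,u_\tau$ be unit vectors with mutual distances greater than $1$. Use the model of D.1 with $L=\tau$ and $a_l=Ru_l$. Set $f=-1$ at the hub and $f=1$ at the satellites.

Fix $N$, the value of $V$, the samples, and a satellite $X=l$, and let $R\to\infty$. The distances from $Y$ to $a_l$, to the origin, and to another satellite $a_{l'}$ are respectively
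$$\|V\|,\qquad R+O(1),\qquad R\|u_l-u_{l'}\|+O(1).$$
The slope of $\psi$ is at least $1$ on $(1,\infty)$. Hence the hub's likelihood becomes negligible relative to that of $l$, while the likelihoods of the other satellites become negligible relative to the hub's.

If no sample equals $l$ and $N_0\ge1$, it follows that $\pi_Y(f)\to1$, $\pi_Y^N(f)\to-1$ and $\mathsf E_\infty^N\to N_0$. By Fatou's lemma,
$$\mathcal C_\infty(\infty)\ge4\,\frac\tau N\,\mathbb E\big[N_0\mathbf 1\{\text{no sample equals }1\}\big]=4\tau\Big(1-\frac\tau N\Big)\Big(1-\frac1N\Big)^{N-1}.$$
Letting $N\to\infty$ gives $4\tau/e$.

For the Euclidean norm we use the classical covering argument. By maximality, the caps $\{v:\langle v,u_l\rangle\ge1/2\}$ cover the unit sphere. The cones over these caps therefore cover the unit ball. Each cone lies in the ball with center $u_l/2$ and radius $\sqrt3/2$, since $t^2-t/2+1/4\le3/4$ for $t\in[0,1]$. Comparing volumes gives $\tau\ge(2/\sqrt3)^d$. A linear change of variables covers Mahalanobis norms. ∎
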